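# Sequential sampling of junction trees with optimal minimum probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The junction-tree expander of Olsson, Pavlenko and Rios inserts vertices one at a time, has computable transition probabilities, and reaches every junction tree with positive probability. On $n$ vertices, this probability can be as small as $2^{-n^2/4+O(n)}$ times the uniform one. We determine how large it can be made. For a positive nonincreasing sequence $(c_n)$, some vertex-by-vertex scheme gives every junction tree at least a constant multiple of $c_n$ times its uniform probability, for all $n$, if and only if $\sum_n c_n/\sqrt n<\infty$. For efficiently computable $c_n$, our scheme can be simulated and evaluated in polynomial time. For decomposable graphs the optimal factor has order $n^{-1/2}$. If the final number of vertices is known, both factors improve to $1-2^{-\Omega(n)}$.

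## 1 Introduction

Bayesian structure learning in decomposable graphical models requires sampling from very large spaces of graphs. Much of the literature does this with Markov chains that modify a graph, or one of its junction trees, on a fixed vertex set [7, 10, 11].

Olsson, Pavlenko and Rios [15] grow the graph instead. Their *junction-tree expander* (JTE) inserts one vertex per step, and its transition probabilities can be evaluated, so it can serve as a proposal in sequential Monte Carlo (SMC). Their main theorem [15, Theorem 2] says that the law $\mathbf K^n$ of the resulting tree has full support on the space $\mathsf T_n$ of junction trees with $n$ underlying vertices. This makes importance sampling valid, but it does not control the weights.

In this paper we replace full support by the bound
$$\mathbf K^n(T)\ \ge\ \frac{\kappa\,c_n}{|\mathsf T_n|}\qquad\text{for all } n \text{ and all } T\in\mathsf T_n, \tag{1.1}$$
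where $\kappa>0$ is constant, while keeping the transition probabilities computable in polynomial time. We find exactly which nonincreasing sequences are possible. For example, $c_n\asymp 1/(\sqrt n\log^2 n)$ is attained, whereas $c_n\asymp1/(\sqrt n\log n)$ is impossible even with unlimited computation. We also give an optimal scheme that works directly on decomposable graphs, a task left open in the discussion of [15].

The construction has two parts. A simple random graph accounts for junction trees that are stars or double stars. All other graphs are handled by predicting their edges sequentially, so that each departure from this shape yields a gain in probability. Nearly all the work concerns the second part, since (1.1) permits no exceptional trees.

As applications, we obtain importance-sampling estimators of $|\mathsf T_n|$ with relative variance $O(\sqrt n\log^2n)$. We also show that the mean number of junction trees of a decomposable graph is asymptotic to $n^2/8$. The simulations in [15] had suggested exponential growth.

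The closest later result is due to Hébert-Johnson, Lokshtanov and Vigoda [14], who sample a uniform decomposable graph using $O(n^7)$ arithmetic operations. Their sampler needs $n$ in advance and does not insert vertices in a prescribed order. Revealing its output vertex by vertex gives transition probabilities that are #P-hard to compute (Proposition 2). We know of no earlier vertex-by-vertex scheme with efficiently computable transitions that comes within a polynomial factor of the uniform probability on every tree or graph.

Several ideas are borrowed. Bender, Richmond and Wormald [1] proved that almost all decomposable graphs are split. Prömel and Steger [16] proved the same for graphs without induced four-cycles, and our passage from approximate structure to a matching of defects follows the pattern of such counting proofs. The entropy argument is a quantitative special case of a theme developed in [13]. Our predictors use mixtures of experts [3], the potential method of defensive forecasting [19] (applied to edge prediction in [6]), and the fourth-moment criterion for quasi-randomness [5]. The feasibility test in Lemma 1 is the induced-path convex hull of [8].

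Section 2 fixes notation. Section 3 describes the expander and states the main results. Section 4 counts junction trees, Section 5 treats SMC, and Section 6 discusses limitations. Detailed algorithms and proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Graph theory

A *clique* is a maximal complete set, and a *hole* is an induced cycle of length at least four. A *junction tree* of a graph is a tree on its cliques in which the intersection of any two cliques lies in every clique on the path between them. Empty intersections are allowed. A graph is *decomposable* if it has a junction tree.

Let $\mathsf G_n$ be the set of decomposable graphs on $[n]=\{1,\dots,n\}$, and $\mathsf T_n$ the set of their junction trees. Write $g(T)$ for the graph of $T$, and $\mu(G)$ for the number of junction trees of $G$. We use the following standard facts; see [2] for the first two.

* **(F1)** A graph is decomposable if and only if it has no hole. In such a graph, the common neighbours of two nonadjacent vertices form a complete set, and some vertex has a complete neighbourhood. In polynomial time one can find a hole or, if there is none, a largest clique.
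* **(F2)** Root a junction tree at a clique $R$. The sets $C\setminus\operatorname{parent}(C)$, for $C\ne R$, are nonempty, pairwise disjoint and disjoint from $R$. Hence a decomposable graph with $k$ vertices outside some complete set has at most $k+1$ cliques. In particular, $\mu(G)\le n^n$ on $\mathsf G_n$.
* **(F3)** One can compute $\mu(G)$ in polynomial time and draw a uniform junction tree of $G$ in expected polynomial time [18].

A graph is *split* if its vertices can be partitioned into a complete set and an independent set. One such partition can be found in polynomial time [12]. Any other differs from it by moving at most one vertex in each direction, so all can be listed in polynomial time.

### 2.2 Notational convention

Logarithms have base 2, and $\operatorname{Ent}$ is the binary entropy function. We identify $G$ with its adjacency matrix. As $G_{vv}=0$, a vertex counts as a non-neighbour of itself. We write $N(v)$ for the neighbourhood of $v$, and $G[m]$ for the subgraph induced on $[m]$. Put
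$$\Lambda_n=2^{n+n^2/4}.$$

An *expander* is a sequence of Markov kernels $\mathbf K_m$ from $\mathsf T_m$ to $\mathsf T_{m+1}$ such that $g(T_+)[m]=g(T)$ whenever $\mathbf K_m(T,T_+)>0$. Its law on $\mathsf T_n$, starting from the single element of $\mathsf T_1$, is $\mathbf K^n$. The JTE is an expander by [15, Theorem 1]. A *graph expander* $(\mathbf Q_m)$, with laws $\mathbf Q^n$ on $\mathsf G_n$, is defined in the same way.

An expander is *tractable* if its transition probabilities are rational and computable in time polynomial in $m$, and transitions can be drawn in expected polynomial time. An expander *with horizon $n$* consists of kernels for $m<n$ only. These may depend on $n$, and running times are then measured in terms of $n$.

## 3 Expanding and collapsing junction trees

### 3.1 Forecasting edges

Read a graph as the string $G_{12},G_{13},G_{23},G_{14},\dots$. The pairs $uv$ with $u<v$ form *row* $v$. A *forecaster* $P$ is a law on such strings, for graphs on $[n]$ or on $\mathbb N$ that need not be decomposable. Its *forecast* for a pair is the conditional probability of an edge given the preceding bits. We write $P(G)$ for the probability of the initial string describing $G$.

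A forecaster is *tractable* if the probabilities of initial strings are rational and computable in polynomial time. Time is measured in $n$, or in the length of the string for a forecaster on $\mathbb N$. Any forecaster whose forecasts lie in $(0,1)$ drives the following procedure.

**Forecast-driven expander.** Let $T\in\mathsf T_m$ and $v=m+1$.

* *Step 1.* For $u=1,\dots,m$, find the values of the bit $uv$ that are compatible with $g(T)$, the bits already chosen, and some decomposable graph on $[v]$. If only one value is compatible, take it. Otherwise draw the bit using the forecast of $P$.
* *Step 2.* Return a uniform junction tree of the resulting graph.

Step 1 defines a graph expander $\mathbf Q$. The whole procedure has kernel $\mathbf K_m(T,T_+)=\mathbf Q_m(g(T),g(T_+))/\mu(g(T_+))$.

**Lemma 1.** *For $T\in\mathsf T_n$ and $G=g(T)$,*
$$\mathbf Q^n(G)\ge P(G),\qquad \mathbf K^n(T)=\mathbf Q^n(G)/\mu(G).$$
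*If $P$ is tractable, then both expanders are tractable, and $\mathbf Q^n(G)$ and $\mathbf K^n(T)$ are computable in polynomial time.*

### 3.2 Sampling star codes

A *star code* on $[n]$ consists of:

1. a partition $[n]=A\cup B$;
2. a set $e\subseteq A$ of size 0 or 2, which determines the *hubs*: the single hub $A$ if $e=\emptyset$, and the two hubs $A\setminus\{i\}$ and $A\setminus\{j\}$ if $e=\{i,j\}$;
3. for each $y\in B$, a hub and a subset $N(y)$ of that hub.

In the graph of the code, $A$ is complete apart from the non-edge $e$, and each $y\in B$ has neighbourhood $N(y)$. This graph is decomposable. Let $\nu(G)$ be the number of star codes with graph $G$.

Each $y\in B$ has $2^{|A|}$ choices, whether there is one hub or two. The number of codes with $e=\emptyset$ and the total number of codes are therefore
$$M_n^0=\sum_{a=0}^n\binom na2^{a(n-a)},\qquad M_n=\sum_{a=0}^n\binom na\Big(1+\binom a2\Big)2^{a(n-a)}.$$
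Since $a(n-a)=n^2/4-(a-n/2)^2$,
$$M_n^0=\Theta(n^{-1/2}\Lambda_n),\qquad M_n\sim\frac{n^2}{8}M_n^0. \tag{3.1}$$

Suppose that $(c_n)$ is positive and nonincreasing, with $\sum c_n/\sqrt n<\infty$. Put $r_j=\kappa_0c_j/(j\lceil\sqrt j\rceil)$, where the rational $\kappa_0>0$ is small enough that $\sum_j4jr_j\le1/2$. Then $\sum_{j>i}r_j\le2\kappa_0c_i/\sqrt i\le4ir_i$. So there is a random set $e\subset\mathbb N$ with $|e|\le2$ and
$$\mathbb P(\min e=i)=4ir_i,\qquad \mathbb P(e=\{i,j\})=r_j\quad(i<j),\qquad \mathbb P(e=\emptyset)\ge\tfrac12 .$$

**Star forecaster $P^\star$.**

* *Step 1.* Draw $e$ and place it in $A$. Assign every other vertex to $A$ or $B$ by a fair coin.
* *Step 2.* Make $B$ independent. Make $A$ complete, omitting the pair $e$ if $|e|=2$.
* *Step 3.* Independently for each $y\in B$, join $y$ to a uniform subset of $A\setminus e$. Independently of that subset, join $y$ to at most one vertex of $e$, each having probability $1/4$.

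If $e\subseteq[n]$ has size 0 or 2, then given $e$ and $A\cap[n]$, this produces on $[n]$ the graph of a uniform star code. Hence
$$P^\star(G)\ge r_n\,\nu(G)/\Lambda_n\qquad(G\in\mathsf G_n). \tag{3.2}$$

### 3.3 Expanding junction trees

The bound (3.2) suffices when $\mu(G)\le\nu(G)$. The next result covers every other graph.

**Proposition 1.** *There are a rational $\delta>0$ and tractable forecasters $P_n$ on $[n]$, with forecasts in $(0,1)$, such that for all large $n$ and all $G\in\mathsf G_n$:*

*(a) if $\mu(G)>\nu(G)$, then $P_n(G)\ge2^{\delta n}\mu(G)/\Lambda_n$;*

*(b) if $G$ is not split, then $P_n(G)\ge2^{\delta n}/\Lambda_n$.*

The forecaster $P_n$ is the average of the two laws described in Sections A.1 and A.2. Let $\widetilde P_n$ use the forecasts of $P_n$ in the rows $n^{1/3}<v\le n$, and fair coins in all other rows. Our expander is driven by
$$P=\frac12P^\star+\frac12\sum_{n\ge1}\frac{\widetilde P_n}{n(n+1)}. \tag{3.3}$$

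**Theorem 1.** *Let $(c_n)$ be positive and nonincreasing.*

*(i) If $\sum c_n/\sqrt n<\infty$, the expander driven by (3.3) satisfies (1.1) for some $\kappa>0$. It is tractable if the $c_n$ are rational and computable in time polynomial in $n$.*

*(ii) If $\sum c_n/\sqrt n=\infty$, no expander satisfies (1.1) for any $\kappa>0$.*

**Example 1.** The JTE, with parameter $\beta\in(0,1)$, moves from the complete graph on $[m]$ to the complete graph on $[m+1]$ with probability $\beta2^{-m}$. The one-node tree in $\mathsf T_n$ thus has probability $\beta^{n-1}2^{-\binom n2}$. By Theorem 4 below, this is $2^{-n^2/4+O(n)}/|\mathsf T_n|$. Taking $c_n=1/(\lceil\sqrt n\rceil\lceil\log(n+1)\rceil^2)$ in Theorem 1 gives every tree probability $\Omega\big(1/(\sqrt n\log^2n\,|\mathsf T_n|)\big)$.

For graphs, no logarithmic loss occurs.

**Theorem 2.** *There are a tractable graph expander and $\kappa>0$ such that*
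$$\mathbf Q^n(G)\ge\frac{\kappa}{\sqrt n\,|\mathsf G_n|}\qquad\text{for all } n \text{ and all } G\in\mathsf G_n.$$
*Conversely, if $(c_n)$ is positive and nonincreasing and some graph expander satisfies $\mathbf Q^n(G)\ge c_n/|\mathsf G_n|$ for all $n$ and $G$, then $c_n=O(n^{-1/2})$.*

The losses in Theorems 1 and 2 come from serving all $n$ with one process.

**Theorem 3.** *There are tractable expanders and graph expanders with horizon $n$ such that*
$$\min_{T\in\mathsf T_n}\mathbf K^n(T)\ge\frac{1-2^{-\Omega(n)}}{|\mathsf T_n|},\qquad \min_{G\in\mathsf G_n}\mathbf Q^n(G)\ge\frac{1-2^{-\Omega(n)}}{|\mathsf G_n|}.$$

For graphs, the remaining error is unlikely to be removable.

**Proposition 2.** *Unless $\mathrm{FP}=\#\mathrm P$, no tractable family of graph expanders with horizon $n$ has $\mathbf Q^n$ exactly uniform for every $n$.*

### 3.4 Collapsing junction trees

To collapse $T_+\in\mathsf T_{m+1}$, delete vertex $m+1$ from its graph and draw a uniform junction tree of what remains. Call this kernel $\mathbf R_m$. A graph on $[m+1]$ determines its predecessor, so Lemma 1 gives
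$$\mathbf K^m(T)\,\mathbf K_m(T,T_+)=\mathbf K^{m+1}(T_+)\,\mathbf R_m(T_+,T). \tag{3.4}$$
Thus $\mathbf R_m$ is the exact time reversal of every forecast-driven expander.

## 4 Counting the number of junction trees

Summing Proposition 1 over graphs shows that star codes account for almost all junction trees.

**Theorem 4.** *We have $|\mathsf T_n|=(1\pm2^{-\Omega(n)})M_n$ and $|\mathsf G_n|=(1\pm2^{-\Omega(n)})M_n^0$. In particular, $|\mathsf T_n|/|\mathsf G_n|\sim n^2/8$.*

The asymptotic formula for $|\mathsf G_n|$ is due to [1]. Although a typical decomposable graph is split, a typical junction tree has two hubs. A growth process cannot change the pair $e$ once it has appeared, and this is why Theorems 1 and 2 have different thresholds.

## 5 Applications to sequential Monte Carlo sampling

Let $\gamma_m>0$ be unnormalised targets on $\mathsf T_m$. Sequential importance sampling, as in [4, 15], gives a path $T_1,\dots,T_n$ the weight
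$$\omega_n=\gamma_1(T_1)\prod_{m<n}\frac{\gamma_{m+1}(T_{m+1})\,\mathbf R_m(T_{m+1},T_m)}{\gamma_m(T_m)\,\mathbf K_m(T_m,T_{m+1})}=\frac{\gamma_n(T_n)}{\mathbf K^n(T_n)},$$
where the second equality follows from (3.4).

For $\gamma_n\equiv1$, we have $\mathbb E\omega_n=|\mathsf T_n|$, and Theorem 1 gives $\omega_n\le|\mathsf T_n|/(\kappa c_n)$. With the sequence of Example 1,
$$\frac{\operatorname{Var}\omega_n}{(\mathbb E\omega_n)^2}\le\frac1{\kappa c_n}=O(\sqrt n\log^2n).$$
This holds at every step, without resampling. For $\gamma_n=1/\mu\circ g$, the expander of Theorem 2 likewise estimates $|\mathsf G_n|$ with relative variance $O(\sqrt n)$. With a known horizon, Theorem 3 reduces both relative variances to $2^{-\Omega(n)}$.

## 6 Discussion

Theorems 1 and 2 show that requiring efficiently computable transition probabilities costs only a constant factor in the best possible guarantee. The results are theoretical: the polynomial running time has large degree, and we have not estimated the constants or implemented the method. The guarantees are relative to uniform laws, so they do not imply small variance for a concentrated posterior. A practical kernel with the same guarantee remains to be found.

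## Appendix A

Throughout, the *cost* of an outcome is minus the logarithm of its probability. Asymptotic statements are uniform over graphs. Both forecasters below are defined for $n\ge2$.

### A.1 Coarse forecaster (detailed steps)

Put $b=1+1/\lceil n^{3/2}\rceil$. The forecaster $P^{\rm co}$ maintains a symmetric $n\times n$ matrix $E$, initially zero. At the pair $uv$ it proceeds as follows.

* *Step 1.* Set $k=\lfloor(E^3)_{uv}\rfloor$ and forecast $p_{uv}=b^k/(1+b^k)$.
* *Step 2.* After seeing the bit, set $E_{uv}=E_{vu}=G_{uv}-p_{uv}$.

Since $|k|\le n^2$, all numbers have polynomial length. Hence $P^{\rm co}$ is tractable.

### A.2 Fine forecaster (detailed steps)

We use two labels, $A$ and $B$, and write $\bar\tau$ for the label other than $\tau$. In the analysis they name the sides of a partition, which the forecaster does not know. The law $P^{\rm fi}$ is the uniform mixture over these polynomially many parameters:

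* integers $D,m_A,m_B\in[n]$ and a label $\sigma$;
* a set $S\subseteq[n]$ with $|S|\le60$, and a nonempty list $(S_i)$ of at most 31 subsets of $S$.

The list defines a law on subsets $U$ of $S$:
$$\pi(U)=\Big(1-\frac1n\Big)\frac{|\{i:U\subseteq S_i\}|}{\sum_i2^{|S_i|}}+\frac{2^{-|S|}}n .$$
Fix the parameters and consider row $v$. If $G[v-1]$ is not decomposable, use fair coins. Otherwise proceed as follows.

**Step 1: Free pairs.** Choose a largest clique $R$ of $G[v-1]$ by a fixed rule. With degrees taken in $G[v-1]$, put
$$F_v^A=\begin{cases}[v-1]\setminus R,&v\le m_A,\\ \{u:\deg u<|R|-2D\},&v>m_A,\end{cases}\qquad F_v^B=\begin{cases}R,&v\le m_B,\\ \{u:\deg u>|R|+2D\},&v>m_B.\end{cases}$$
The pair $uv$ is *free* in *plan* $\tau$ if $u\in F_v^\tau$.

**Step 2: Plans.** On a pair that is not free, plan $A$ forecasts $1-n^{-2}$ and plan $B$ forecasts $n^{-2}$. The unlikely outcome is called a *surprise*, and costs $2\log n$.

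On a free pair the forecast is $1/2$, unless exactly one end lies in $S$. If the ends are $x\in S$ and $y\notin S$, the forecast is
$$\pi\big(x\in U\ \big|\ U\cap[x-1]=N(y)\cap S\cap[x-1]\big).$$
This uses only earlier bits, whichever of $x,y$ is larger. Either outcome costs $O(\log n)$. Let $q_\tau(v)$ be the probability that plan $\tau$ gives to row $v$.

**Step 3: Bettors.** A *test* for a vertex $x$ consists of a reference $w\in\{0,\dots,x-1\}$, a cutoff $j\in[n]$, and numbers $\theta_0,\theta_1\in\{1/24,\dots,23/24\}$. On a pair $xy$ it forecasts $\theta_{G_{wy}}$ if $y\le j$, and $1/2$ otherwise. Here $G_{0y}=0$. Again, only earlier bits are used.

A *bettor* for $x$ is the Bayesian mixture that gives prior weight $1-1/n$ to fair coins and spreads the rest evenly over the tests for $x$. Its *wealth* after $k$ pairs is $2^k$ times the probability it gave to their bits. The wealth is at least $1-1/n$, and at least $n^{-O(1)}$ times the corresponding quantity for any one test. Each vertex has two separate bettors, a *row bettor* and a *column bettor*.

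**Step 4: Mixing.** Modify plan $\sigma$ by letting the row bettor of $v$ forecast the free pairs disjoint from $S$. Modify plan $\bar\sigma$ by letting the column bettor of $u$ forecast each free pair $uv$ disjoint from $S$. Denote the resulting row probabilities by $q_\sigma^+(v)$ and $q_{\bar\sigma}^+(v)$. Row $v$ receives probability
$$\tfrac12\big(q_\sigma^+(v)+q_{\bar\sigma}^+(v)\big).$$

**Step 5: Updating.** The completed row is *retained* if $q_{\bar\sigma}(v)>q_\sigma^+(v)$. Otherwise all column bettors return to their states before the row.

All states can be recomputed from the preceding bits, using rationals of polynomial length. Hence $P^{\rm fi}$ is tractable.

### A.3 Proofs and lemmas

**Proof of Lemma 1.** Along the string of a decomposable graph, each bit is either forced or drawn with its conditional probability under $P$. This gives the inequality. The equality follows from Step 2.

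By (F3), it remains to implement the compatibility test. Call $U\subseteq[m]$ *admissible* if joining $v$ to $U$ gives a decomposable graph. Start with the set $U$ of vertices required to be neighbours of $v$. If $U$ is not admissible, find a hole. Deleting $v$ from the hole leaves an induced path with its ends in $U$ and its interior outside $U$.

Every admissible superset of $U$ contains this whole path, since a gap would form a hole with $v$. Add the path to $U$ and repeat. After at most $m$ rounds we obtain the least admissible superset. The prescribed bits are compatible exactly when this set avoids the prescribed non-neighbours. ∎

**Lemma 2.** *Let $G$ be any graph on $[n]$, and let $p$ be the symmetric matrix of coarse forecasts, with zero diagonal. Then*
$$-\log P^{\rm co}(G)\le\sum_{u<v}\operatorname{Ent}(p_{uv})+O(n^{3/2}),$$
*and $|x^{\mathsf T}(G-p)y|=O(n^{15/8})$ for all $x,y\in[0,1]^n$.*

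*Proof.* Let $\lambda=\log b=\Theta(n^{-3/2})$. At the pair $uv$, put $z=G_{uv}-p_{uv}$. The cost of the bit is
$$\operatorname{Ent}(p_{uv})-z\log\frac{p_{uv}}{1-p_{uv}}=\operatorname{Ent}(p_{uv})-\lambda zk .$$
Before the update, $E_{uv}=E_{uu}=E_{vv}=0$. So $\operatorname{tr}E^4$ increases by
$$8z(E^3)_{uv}+4z^2\big((E^2)_{uu}+(E^2)_{vv}\big)+2z^4\le8zk+8+8n .$$
Summing over pairs gives, for the final matrix $E=G-p$,
$$0\le-\log P^{\rm co}(G)\le\sum_{u<v}\operatorname{Ent}(p_{uv})-\frac\lambda8\operatorname{tr}E^4+\lambda n^3 .$$
This proves the first claim and shows that $\operatorname{tr}E^4=O(n^{7/2})$. The operator norm of $E$ is thus $O(n^{7/8})$, which proves the second. ∎

**Lemma 3.** *There is a constant $\xi\in(0,1/2)$ with the following property. Let $n$ be large and $D=\lceil n^{1-\xi}\rceil$. If $G\in\mathsf G_n$ and $P^{\rm co}(G)<n^n2^{-n^2/4}$, there is a partition $[n]=A\cup B$ such that:*

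* **(S1)** *both sides have size $n/2\pm D$;*
* **(S2)** *each vertex of $A$ has at most $D$ non-neighbours in $A$, and each vertex of $B$ has at least $D/4$ non-neighbours in $A$;*
* **(S3)** *each vertex of $B$ has fewer than $D$ neighbours in $B$;*
* **(S4)** *if $U$ lies in one side and $|U|\ge D/4$, all but at most $D^2/n$ vertices of the other side have between $|U|/3$ and $2|U|/3$ neighbours in $U$.*

*Proof.* Write $\tilde o(f)$ for a quantity that is $O(n^{-c}f)$ for some absolute $c>0$. Since $G$ has no induced four-cycle,
$$\sum_{i,j,k,l\ \text{distinct}}p_{ij}p_{jk}p_{kl}p_{li}(1-p_{ik})(1-p_{jl})=O(n^{31/8}). \tag{A.1}$$
Indeed, the sum vanishes with $G$ in place of $p$. Replace the six factors one at a time, fix the two vertices not in the factor being replaced, and apply Lemma 2.

Let $\eta=n^{-1/100}$, and call a pair *grey* if $\eta\le p_{uv}\le1-\eta$. The hypothesis and Lemma 2 give
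$$\sum_{u<v}\operatorname{Ent}(p_{uv})\ge n^2/4-\tilde o(n^2). \tag{A.2}$$
So the number $f$ of grey pairs is at least $n^2/4-\tilde o(n^2)$.

A four-element set with at least five grey pairs contributes at least $\eta^5/2$ to (A.1), because its sixth pair can be made either a side or a diagonal. There are therefore $\tilde o(n^4)$ such sets. Let $d_u$ and $d_{uv}$ denote degrees and numbers of common neighbours in the grey graph. We have $\sum_{uv\text{ grey}}\binom{d_{uv}}2=\tilde o(n^4)$, so $\sum_{uv\text{ grey}}d_{uv}=\tilde o(n^3)$ by Cauchy–Schwarz.

Summing $d_u+d_v\le n+d_{uv}$ over grey pairs gives $\sum d_u^2\le nf+\tilde o(n^3)$. Hence
$$\sum_u(d_u-n/2)^2\le n(n^2/4-f)+\tilde o(n^3)\le\tilde o(n^3).$$
By averaging, some vertex has grey degree $n/2+\tilde o(n)$ and lies in $\tilde o(n^2)$ grey triangles. Let $X$ be its grey neighbourhood and $Y=[n]\setminus X$. Then $X$ contains $\tilde o(n^2)$ grey pairs. Summing degrees over $X$ shows that all but $\tilde o(n^2)$ pairs of $X\times Y$ are grey. Summing over $Y$ then shows that $Y$ contains $\tilde o(n^2)$ grey pairs.

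Now (A.2) and the inequality $1-\operatorname{Ent}(p)\ge2(p-1/2)^2$ give
$$\sum_{X\times Y}|p_{uv}-1/2|=\tilde o(n^2).$$
Let $\rho_X,\rho_Y$ be the averages of $p$ over pairs inside $X$ and inside $Y$. If the four pairs between $\{x,x'\}\subseteq X$ and $\{y,y'\}\subseteq Y$ are grey, these vertices contribute at least
$$\eta^4\big(p_{xx'}p_{yy'}+(1-p_{xx'})(1-p_{yy'})\big)$$
to (A.1). Thus $\rho_X\rho_Y+(1-\rho_X)(1-\rho_Y)=\tilde o(1)$. Exchanging $X$ and $Y$ if necessary, $\rho_X=1-\tilde o(1)$ and $\rho_Y=\tilde o(1)$.

Let $W$ equal 1 on $X\times X$, 0 on $Y\times Y$, and $1/2$ elsewhere. By the above and Lemma 2, we can fix $\xi$ so that, with $\varepsilon=n^{-\xi}$, we have $|X|=n/2\pm\varepsilon^5n$ and
$$\Big|\sum_{U\times U'}(G_{uv}-W_{uv})\Big|\le\varepsilon^5n^2\qquad(U,U'\subseteq[n]). \tag{A.3}$$
Let $A$ consist of the vertices with at most $D/2$ non-neighbours in $X$, and let $B$ be its complement. Applying (A.3) to $(X\setminus A)\times X$ and $(Y\cap A)\times X$ gives $|A\triangle X|=O(\varepsilon^4n)$. This proves (S1) and (S2). It also shows that (A.3) holds for the partition $A,B$ with error $O(\varepsilon^4n^2)$.

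In (S4), the vertices with too many neighbours form a set $U'$ with $|U||U'|/6=O(\varepsilon^4n^2)$. So $|U'|=O(\varepsilon^3n)=o(D^2/n)$. The same holds for those with too few.

Finally, suppose $w\in B$ has at least $D$ neighbours in $B$. The edge density between these and the non-neighbours of $w$ in $A$ is at least $1/3$. So some non-neighbour of $w$ shares at least $D/3$ neighbours in $B$ with it. By (F1) they form a complete set. This is impossible, as $B$ spans $O(\varepsilon^4n^2)$ edges, and (S3) follows. ∎

Until the end of the proof of Proposition 1, fix $G,A,B,D$ as in Lemma 3, and put $h=\lceil\sqrt{nD}\rceil$. Then $D\log n=o(h)$ and $h\log n=o(n)$. We use the following terms.

* A *cross pair* has one end in each side.
* A *defect* is a non-edge inside $A$ or an edge inside $B$.
* The *witnesses* of $u\in A$ are its neighbours in $B$. The witnesses of $u\in B$ are its non-neighbours in $A$.
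* A vertex is *atypical* if it has at most $h/4$ witnesses among the first $h$ vertices of the other side.

Let $\alpha$ be the number of atypical vertices. By (S4), $\alpha\le2D$.

Given a test for $x$, its *score* on a pair $xy$ is the logarithm of twice the probability it gives to the actual bit. Scores lie in $[-4,1]$. The *gain* of the test is its total score over all cross pairs containing $x$.

**Lemma 4.** *Let $Z$ be a vertex set meeting every defect. Choose any parameters $S,(S_i)$ with $S\subseteq A$, a side $\sigma$, a set $J\subseteq\sigma\setminus S$, and a test for each $x\in J$. Then*
$$-\log P^{\rm fi}(G)\le\log\Lambda_n+\Delta-\Pi-\sum_{x\in J}\big(\operatorname{gain}(x)-O(D\log n)\big),$$
*where*
$$\Delta=O\big((|Z|+1)h\log n+\alpha D\log n\big),\qquad \Pi=\sum_{y\in B}\log\big(2^{|S|}\pi(N(y)\cap S)\big).$$

*Proof.* Use the mixture component with these parameters, the given $D$, and $m_\tau$ equal to the $h$th vertex of side $\tau$. Selecting it costs $O(\log n)$. Plan $\tau$ is the *true plan* for the rows $v\in\tau$.

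*The free sets.* Let $a=|A\cap[v-1]|$. By (S3), $|R\cap B|\le D$. By (S2) and (F1) applied to $A\cap[v-1]$, we have $|R|\ge a-D$. Thus $\big||R|-a\big|\le D$. Also $|R\cap B|\le|Z\cap B|+1$ and $|R|\ge a-|Z\cap A|$. Consequently, for $v\le m_\tau$,
$$\big|F_v^\tau\triangle(\bar\tau\cap[v-1])\big|=\big|R\triangle(A\cap[v-1])\big|\le\min(3D,\,2|Z|+2). \tag{A.4}$$

Suppose $u<v$ has $k$ witnesses in $[v-1]$. Its degree in $G[v-1]$ is at least $a-D+k$ if $u\in A$, and at most $a+D-k$ if $u\in B$. So for $v>m_\tau$, the set $F_v^\tau$ lies in $\bar\tau\cap[v-1]$ and omits only vertices with $k\le4D$. These vertices are atypical. In particular,
$$\big|F_v^\tau\triangle(\bar\tau\cap[v-1])\big|\le3D\qquad\text{for all } v,\tau. \tag{A.5}$$

*The cost of the true plans.* There are at most $|Z|D$ defects. In the $2h$ rows $v\in\tau$ with $v\le m_\tau$, (A.4) allows $O((|Z|+1)h)$ free non-cross pairs and non-free cross pairs in total.

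In each later row $v$, every free pair is a cross pair. A surprise at a cross pair $uv$ requires that $u$ be atypical, have at most $4D$ witnesses before $v$, and have $v$ as a further witness. This happens at most $(4D+1)\alpha$ times in total. Every surprise at a non-cross pair is a defect. The non-free pairs without surprises cost $O(1)$ together.

By the chain rule, the free cross pairs meeting $S$ cost at most $|S||B|-\Pi$. Every other free cross pair costs 1. Let $f$ count the cross pairs disjoint from $S$ that are not free in their true plan. The total cost of the true plans is then at most
$$|A||B|-\Pi-f+\Delta. \tag{A.6}$$

*The retained rows.* We claim that, with $O(D\log n)$ exceptions, row $v$ is retained exactly when $v\in\bar\sigma$.

Let $r$ be the number of predecessors of $v$ on the other side. Apply (S4) to the first $jD$ vertices of each side, for every $j\ge1$. There are at most $n/D$ such sets. Hence all but $D$ vertices $v$ have at least $(r-D)/3$ witnesses among their predecessors. Consider such a vertex $v\notin S$.

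By (A.5), (S2) and (S3), the true plan for row $v$ costs at most $r+O(D\log n)$. Adding the row bettor increases this by at most 1.

In the other plan, all but $O(D)$ of the $v-1-r$ pairs within the side of $v$ are free and disjoint from $S$. Each costs at least $\log(24/23)>1/24$, with or without the row bettor. All but $3D$ of the preceding witnesses give surprises. So this plan costs at least
$$\frac{v-1-r}{24}+\frac23r\log n-O(D\log n)\ \ge\ r+\frac v{24}-O(D\log n).$$
It is the more expensive plan once $v$ exceeds a constant multiple of $D\log n$. This proves the claim.

*The bettors.* By Steps 4 and 5, row $v$ has probability at least $\frac12\max\{q_\sigma^+(v),q_{\bar\sigma}(v)\}$ times the factor by which the product of column wealths changes. Bound the maximum below by its first entry if $v\in\sigma$, and by its second otherwise. The cost of $G$ is then at most $n$, plus (A.6), minus the logarithms of all final column wealths and of the row wealths on side $\sigma$.

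The bettors of vertices outside $J$ add $O(1)$ to this bound. For $x\in J$, compare the pairs counted by its two bettors with the cross pairs at $x$ that are disjoint from $S$ and free in their true plan. By (A.5) and the claim, these two sets differ in $O(D\log n)$ pairs. The logarithms of the two wealths therefore sum to at least
$$\operatorname{gain}(x)-f_x-O(D\log n),$$
where $f_x$ counts the pairs at $x$ included in $f$. Here we used that scores lie in $[-4,1]$ and that $|S|\le60$.

Since $J$ lies in one side, $\sum_{x\in J}f_x\le f$. The bound $|A||B|\le n^2/4$ completes the proof. ∎

Call two distinct vertices of $B$ *comparable* if they can be named $u,w$ so that $|(A\cap N(u))\setminus N(w)|\le2D$. Adjacent vertices $u,w\in B$ are comparable. Otherwise, take $x\in A$ adjacent to $u$ but not $w$. By (S2), it has a neighbour $z\in A$ adjacent to $w$ but not $u$, and $uxzw$ is a hole.

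Fix a maximal matching of non-edges in $A$, of size $s$, and a maximal matching of comparable pairs in $B$, of size $t$. Their vertex set $Z$ meets every defect, and $|Z|=2s+2t$. By (F2), the graph $G[A]$ induced on $A$ has at most $2s+1$ cliques.

Call $y\in B$ *plain* if it has no neighbour in $B$, has more than $2D$ non-neighbours in $A$, and satisfies $N(y)\not\subseteq N(w)$ for all $w\in B\setminus\{y\}$. For plain $y$, let $\ell(y)$ count the cliques of $G[A]$ containing $N(y)$.

**Lemma 5.** *Plain vertices have complete neighbourhoods. With $L=\sum_{y\text{ plain}}\log\ell(y)$,*
$$\log\mu(G)\le L+(2s+7tD)\log n .$$
*If $t=0$ and $A$ contains at most one non-edge, then $\mu(G)\le\nu(G)$.*

*Proof.* We first count the non-plain vertices of $B$. If $y\in B\setminus Z$ is adjacent to $w\in B$, or has $N(y)\subseteq N(w)$ with $w\ne y$, then the two are comparable, so $w\in Z$. Each $w$ accounts for at most $2D$ such vertices, by (S3) and by (S4) applied to its non-neighbours in $A$.

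A vertex of $B$ with at most $2D$ non-neighbours in $A$ is comparable with all others. So at most one lies outside $Z$, and none exists if $t=0$. Altogether, at most $7tD$ vertices of $B$ are not plain.

Let $y$ be plain. Any two vertices of $N(y)$ have at least $|A|-2D$ common neighbours in $A$. One of these is not adjacent to $y$, so the two vertices are adjacent by (F1). Thus $C_y=N(y)\cup\{y\}$ is the only clique containing $y$.

By (F1) and (S2), there is a clique $R_0$ of $G$ with $|R_0\cap A|\ge|A|-D$. It contains no plain vertex. Root every junction tree at $R_0$, so that the tree is determined by its parent map.

For plain $y$, the set $(R_0\cap A)\setminus N(y)$ has more than $D$ elements. Each $x\in N(y)$ therefore has a neighbour $z$ in it. A clique containing $x$ and $z$ cannot be $C_y$ or a descendant of $C_y$, since $z\in R_0\setminus C_y$. The path to that clique from $C_y$ passes through the parent of $C_y$, which therefore contains $x$.

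So the parent contains $N(y)$. As $y$ is plain, the parent contains no vertex of $B$, leaving at most $\ell(y)$ choices. By (F2), applied after deleting the plain vertices, there are at most $2s+7tD$ other non-root cliques. Each has at most $n$ possible parents. This proves the bound.

In the last case of the lemma, all vertices of $B$ are plain, and the remaining cliques are the one or two hubs of $A$. If there is a second hub, its parent must contain the $|A|-2$ vertices it shares with $R_0$. No $C_y$ does, so the parent is $R_0$. Hence $\mu(G)\le\prod_y\ell(y)\le\nu(G)$. ∎

**Proof of Proposition 1.** Let $P_n=\frac12(P^{\rm co}+P^{\rm fi})$. If $P^{\rm co}(G)\ge n^n2^{-n^2/4}$, then $P_n(G)\ge2^{n-1}\mu(G)/\Lambda_n$, and both claims hold. Otherwise Lemma 3 applies.

*Choosing tests.* For an atypical vertex, use the test that gives probability $3/4$ to a non-witness, with cutoff at the $h$th vertex of the other side. Its gain is at least $\frac34h\log\frac32-\frac14h>h/6$. One side contains at least half of the atypical vertices outside $S$.

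For a matched pair $w<x$, some value of $(G_{wy},G_{xy})$ occurs for at most $2D$ vertices $y$ of the other side. In $B$ this is the definition of comparability. In $A$, the value $(1,1)$ is rare by (F1) and (S3).

Give the rare value probability $1/16$, and each other value probability $5/16$. This law is realised by a test for $w$ with reference 0 and a test for $x$ with reference $w$, both with cutoff $n$. Indeed, the required probabilities are $3/8$, $1/6$, $1/2$ and their complements. After subtracting the $O(D\log n)$ terms, the two tests gain at least $\psi=\frac n2\log\frac54-o(n)$.

The last sum in Lemma 4 can thus be made at least any one of
$$\Gamma_1=\frac{(\alpha-60)h}{14},\qquad \Gamma_2=t\psi,\qquad \Gamma_3=s\psi,$$
where $\Gamma_3$ is available if $S=\emptyset$. The resulting bound also holds for any convex combination $\Gamma$ of the available quantities. If $\Gamma_1$ has a fixed positive coefficient, it absorbs the term $O(\alpha D\log n)$ in $\Delta$, at a cost of $O(h)$. The remaining error terms in Lemmas 4 and 5 are $o((s+t+1)n)$.

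*Part (b).* If $G$ is not split, then $s+t\ge1$. Taking $S=\emptyset$ and $\Gamma=(\Gamma_1+\Gamma_2+\Gamma_3)/3$ gives $-\log P^{\rm fi}(G)\le\log\Lambda_n-\Omega(n)$.

*Part (a), $s\ge16$.* Take $S=\emptyset$ and $\Gamma=0.005(\Gamma_1+\Gamma_2)+0.99\,\Gamma_3$. We have
$$L\le|B|\log(2s+1)\le s|B|\frac{\log33}{16}\le0.316\,s|B|,$$
whereas $0.99\log\frac54>0.318$. Lemmas 4 and 5 give
$$\log\frac{\mu(G)}{P^{\rm fi}(G)}\le\log\Lambda_n-\Omega((s+t)n).$$

*Part (a), $s\le15$.* Let $C_1,\dots,C_k$ be the cliques of $G[A]$, so $k\le31$. For each link $CC'$ of a fixed junction tree of $G[A]$, put into $S$ one vertex of $C\setminus C'$ and one of $C'\setminus C$. Then $|S|\le60$. Rooting at $C_i$ and using (F2) gives $|S\setminus C_i|\ge k-1$. Hence
$$\chi:=\sum_i2^{-|S\setminus C_i|}\le k2^{1-k}\le1,$$
and $\chi\le3/4$ if $k\ge3$. If $k=2$ and $A$ has more than one non-edge, then $|C_1\triangle C_2|\ge3$. Adding a third vertex of that set to $S$ makes $\chi=3/4$. So $\chi\le3/4$ unless $A$ has at most one non-edge.

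Take $S_i=S\cap C_i$. If $N(y)\cap S$ is complete, then $2^{|S|}\pi(N(y)\cap S)\ge(1-1/n)/\chi$. If $y$ is plain, this bound improves by the factor $\ell(y)$. By (F1) and (S3), only $O(D)$ vertices $y\in B$ have $N(y)\cap S$ incomplete, and each contributes at least $-\log n$ to $\Pi$. As $\chi\ge2^{-60}$,
$$\Pi\ge L+|B|\log(1/\chi)-O(D\log n).$$
With $\Gamma=(\Gamma_1+\Gamma_2)/2$, Lemmas 4 and 5 give
$$\log\frac{\mu(G)}{P^{\rm fi}(G)}\le\log\Lambda_n-|B|\log\frac1\chi-\frac{t\psi}2+o((t+1)n).$$
If $\mu(G)>\nu(G)$, Lemma 5 shows that $t\ge1$ or $\chi\le3/4$. In either case the right side is at most $\log\Lambda_n-\Omega(n)$. ∎

Call a star code *generic* if $\big||A|-n/2\big|\le n/20$, every vertex of $B$ has at most $n/3$ neighbours, and every vertex of $A$ has a neighbour in $B$. Its *tree* links each set $N(y)\cup\{y\}$ to the chosen hub, and links the hubs to each other if there are two.

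**Lemma 6.** *Let $n$ be large.*

*(i) For fixed $A,e$ with $\big||A|-n/2\big|\le n/20$, a fraction $1-2^{-\Omega(n)}$ of the codes are generic.*

*(ii) If $G$ has a generic code, then all star codes of $G$ have the same $A$ and $e$.*

*(iii) The trees of generic codes are distinct junction trees.*

*Proof.* In a uniform code with the given $A,e$, the size $|N(y)|$ is binomial with mean at most $0.275n$. Each vertex of $A$ is joined to each vertex of $B$, independently over $B$, with probability at least $1/4$. Chernoff's bound and a union bound give (i).

For (ii), let $A,B$ come from the generic code and $A',B'$ from another code. The independent set $B'$ contains at most two vertices of $A$. Each $y\in B$ has at least four non-neighbours in $A$, hence at least two in $A\cap A'$. Since $A'$ has at most one non-edge, $y\notin A'$. So $B\subseteq B'$. Every vertex of $A$ has a neighbour in $B$, so none lies in $B'$. Thus $A'=A$, which also determines $e$.

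For (iii), the hubs are cliques because $|N(y)|<|A|-1$. The junction property holds by construction. By (ii), the tree determines $A$ and $e$, and it then determines the choice made by each $y$. ∎

**Proof of Theorem 4.** The terms with $|a-n/2|>n/20$ form a fraction $2^{-\Omega(n^2)}$ of $M_n$ and of $M_n^0$. Lemma 6 therefore gives both lower bounds.

We have $\sum_G\nu(G)=M_n$. Summing Proposition 1(a) over the graphs with $\mu(G)>\nu(G)$ gives $|\mathsf T_n|\le M_n+2^{-\delta n}\Lambda_n$. Likewise, part (b) gives $|\mathsf G_n|\le M_n^0+2^{-\delta n}\Lambda_n$. Now use (3.1). ∎

**Proof of Theorem 1.** *(i)* If $\mu(G)\le\nu(G)$, then (3.2) gives $P(G)/\mu(G)\ge r_n/(2\Lambda_n)$. Otherwise, use $\widetilde P_n(G)\ge2^{-n^{2/3}}P_n(G)$ and Proposition 1(a). For large $n$,
$$\frac{P(G)}{\mu(G)}\ge\frac{2^{\delta n-n^{2/3}}}{2n(n+1)\Lambda_n}\ge\frac{r_n}{2\Lambda_n}.$$
Since $r_n=\Theta(c_nn^{-3/2})$ and $|\mathsf T_n|=\Theta(n^{3/2}\Lambda_n)$, Lemma 1 gives (1.1) for large $n$. Every initial string has positive probability under $P$, so decreasing $\kappa$ covers the remaining $n$.

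For tractability, consider a string ending in row $v$. All $\widetilde P_n$ with $n\ge v^3$ use fair coins on it, and their weights $1/(n(n+1))$ sum to $v^{-3}$. The other terms are polynomially many, and each is computable in time polynomial in $v$.

To evaluate $P^\star$, sum over $e\cap[v]$, the side of $v$, and the split partitions of $G[v-1]-e$. There are polynomially many terms. The law of $e\cap[v]$ is given by finite sums involving $r_1,\dots,r_v$. Given these data, the probability of the string is an explicit product.

*(ii)* Suppose that an expander satisfies (1.1), and let $T_1,T_2,\dots$ be its trajectory. Let $N$ range over large powers of two, and $n$ over even integers in $[N,2N)$. Let $\mathcal E_{N,n}$ be the event that $T_n$ is the tree of a generic code for which:

* $n$ is the least $m\ge N$ with $|A\cap[m]|=m/2$;
* $e$ is a two-element subset of $(N/2,N]$.

These events are pairwise disjoint. Suppose that $\mathcal E_{N,n}$ and $\mathcal E_{N',n'}$ both occur, with $n\le n'$ and data $(A,e)$ and $(A',e')$. The set $A'\cap[n]$ belongs to a star code of $g(T_n)$, so it equals $A$ by Lemma 6(ii). Then $e$ is a non-edge inside $A'$, so $e=e'$. This forces $N=N'$, and the first condition forces $n=n'$.

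Let $a_{N,n}$ count the sets $A\subseteq[n]$ that satisfy the first condition and have at least $N/8$ elements in $(N/2,N]$. Then $\sum_n2^{-n}a_{N,n}$ is the probability that a simple random walk visits zero during $[N,2N)$ and makes at least $N/8$ upward steps during $(N/2,N]$. The first event has probability tending to $1/2$ by the arcsine law [9, Chapter III]. The second has probability tending to 1.

By Lemma 6, the event $\mathcal E_{N,n}$ contains at least $\frac12a_{N,n}\binom{N/8}2\,2^{n^2/4}$ values of $T_n$. By (1.1) and Theorem 4, each has probability $\Omega(c_{2N}N^{-3/2}/\Lambda_n)$. Hence
$$\sum_n\mathbb P(\mathcal E_{N,n})=\Omega\big(c_{2N}\sqrt N\big).$$
Disjointness gives $\sum_Nc_{2N}\sqrt N<\infty$. Since $\sum_{2N\le n<4N}c_n/\sqrt n\le c_{2N}\sqrt{2N}$, the series $\sum c_n/\sqrt n$ converges. ∎

**Proof of Theorem 2.** In (3.3), use the star forecaster with $e=\emptyset$ always. Every split graph then has $P(G)\ge1/(2\Lambda_n)$. By Proposition 1(b), the same holds for every other $G\in\mathsf G_n$ when $n$ is large. The first claim follows as in Theorem 1(i), using $|\mathsf G_n|=\Theta(\Lambda_n/\sqrt n)$.

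For the converse, fix one large power of two $N$. Define $\mathcal E_{N,n}$ as before, but for graphs and with $e=\emptyset$. These events are disjoint as $n$ varies. Each contains at least $\frac12a_{N,n}2^{n^2/4}$ graphs, each of probability $\Omega(c_{2N}\sqrt N/\Lambda_n)$. Thus $c_{2N}\sqrt N=O(1)$, and monotonicity finishes the proof. ∎

**Proof of Theorem 3.** Let $P^{\rm u}(G)=\nu(G)/M_n$ be the law of the graph of a uniform star code. It is tractable by the enumeration used for $P^\star$. The probability of given $e$ and $A\cap[v]$ is now a binomial sum over $|A|$.

Drive the expander by $P=(1-\eta)P^{\rm u}+\eta P_n$, where $\eta=2^{-\lfloor\delta n/2\rfloor}$. If $\mu(G)\le\nu(G)$, then $P(G)/\mu(G)\ge(1-\eta)/M_n$. Otherwise, for large $n$,
$$P(G)/\mu(G)\ge2^{\delta n/2}/\Lambda_n\ge1/M_n .$$
Apply Lemma 1 and Theorem 4. For graphs, use codes with $e=\emptyset$, the number $M_n^0$, and Proposition 1(b). ∎

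**Proof of Proposition 2.** Let $\operatorname{ext}(H)$ count the graphs in $\mathsf G_n$ that restrict to $H\in\mathsf G_{n-1}$. If $\mathbf Q^n$ is uniform, the last step adds an isolated vertex to $H$ with probability $1/\operatorname{ext}(H)$. It suffices to show that $\operatorname{ext}$ is #P-hard. We reduce from counting independent sets in bipartite graphs, which is #P-complete [17].

Take a bipartite graph with sides $V_1,V_2$, and an integer $r\ge1$. Give each $y\in V_2$ a further $r$ private neighbours. Make $V_1$ and all the new vertices into one complete set $C$. The resulting graph $H_r$ is split, hence decomposable.

Join a new vertex $v$ to $U\cup Y$, where $U\subseteq C$ and $Y\subseteq V_2$. We claim that the result is decomposable exactly when $N(Y)\subseteq U$, or $Y=\{y\}$ and $U\subsetneq N(y)$. In both cases, successively deleting vertices with complete neighbourhoods shows that there is no hole.

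Conversely, suppose that the result is decomposable, and that $y\in Y$ has a neighbour $x\in C\setminus U$. Any $z\in U\setminus N(y)$ gives a hole $vyxz$, so $U\subsetneq N(y)$. If $Y$ contains another vertex $y'$, its private neighbours lie outside $U$, so $U\subseteq N(y')$ as well. Private neighbours $x_1$ of $y$ and $x_2$ of $y'$ then give the hole $vyx_1x_2y'$. This proves the claim.

With $d(y)$ denoting the original degree,
$$\operatorname{ext}(H_r)-\sum_{y\in V_2}\big(2^{d(y)+r}-1\big)=\sum_{Y\subseteq V_2}2^{|V_1\setminus N(Y)|}\,(2^r)^{|V_2\setminus Y|}.$$
The right side is a polynomial in $2^r$ of degree $|V_2|$. Interpolate it from $r=1,\dots,|V_2|+1$. Its value at 1 is the number of independent sets of the bipartite graph. ∎
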